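\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lt}{\mathrm{Left}}
\newcommand{\Rt}{\mathrm{Right}}

\begin{document}
\title{Linear Versus Nearly Linear Query Complexity for Monotone
Submodular Maximization Under Multiple Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotone submodular maximization under a fixed number $d\geq4$
of knapsack constraints with arbitrary costs, counting value queries
only. We first prove that no algorithm with $n(\log n)^{o(1)}$ queries,
in particular none with $O(n\log\log n)$ queries, has an approximation
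factor below $\lfloor d/2\rfloor$. We next match this bound to leading
order by a randomized algorithm with $O_{d,\varepsilon}(n)$ queries and
factor $(1/2+\varepsilon)d+O_\varepsilon(\sqrt d)$. Lastly we show that
a deterministic algorithm with
$O_{d,\varepsilon}(n(\log n)^{O(1/\varepsilon)})$ queries has factor
$(1/3+\varepsilon)d+O_\varepsilon(\sqrt d)$, while $n^{1+o(1)}$ queries
cannot give a factor below $\lfloor d/2\rfloor/2$. For all large $d$,
nearly linear query complexity is therefore strictly more powerful than
linear query complexity. The best previous coefficient of $d$ with a
nearly linear number of queries was $7/4$.
\end{abstract}

\section{Introduction}
Let $E$ be a ground set of $n$ elements. For
$f:2^E\to\mathbb R_{\geq0}$, write $f_S(e)=f(S+e)-f(S)$. The function is
\emph{monotone submodular} if $f_S(e)\geq f_T(e)\geq0$ whenever
$S\subseteq T$. Given non-negative additive costs $c_1,\ldots,c_d$, a set
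$S$ is \emph{feasible} if $c_t(S)\leq1$ for all $t\in[d]$, and $\OPT$
denotes a feasible set of maximum value. The costs are explicit, and $f$
is accessed by value queries on arbitrary sets. An algorithm has
\emph{factor} $\alpha$ if it always returns a feasible set and the
expected value of that set is at least $f(\OPT)/\alpha$.

For fixed $d$, Kulik, Shachnai and Tamir~\cite{KST} obtain the factor
$e/(e-1)+\varepsilon$ with polynomially many queries, but the degree of
the polynomial grows with $d$. The factors of the known fast algorithms
are linear in $d$. With a nearly linear number of queries, Badanidiyuru
and Vondr\'ak~\cite{BV} obtain $2d+O(1)$, and Li~\cite{Li} improves this
to $7d/4+O(1)$. Both also allow a $p$-system constraint. Smaller
coefficients of $d$ were obtained at the price of at least quadratic
query bounds~\cite{LFKK,BKKV}. Our first question is \emph{how far the
coefficient $7/4$ can be lowered}.

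Another goal of~\cite{Li} is to reduce the number of queries per element
from logarithmic to $O(\log\log n)$. This is achieved there for one
knapsack, and with factor $2+\varepsilon$ for any fixed number of
knapsacks whose costs come from a fixed finite set. Later work removed
the remaining $\log\log n$ for a cardinality constraint and for one
knapsack~\cite{Kuhnle,LFKK}. Our second question is \emph{whether such
logarithmic factors can always be removed without harming the
approximation}. Theorems~\ref{thm:lower} and~\ref{thm:polylog} together
show that they cannot.

We know of no earlier bound that answers either question. The query
lower bounds in~\cite{Kuhnle,LFKK} are at most linear. The recent
$\Omega(n^{4/3})$ bound of~\cite{Faster} concerns deterministic
algorithms with ratio exactly $1-1/e$. The closest result on the
dependence on $d$ is due to Doron-Arad, Kulik and
Manurangsi~\cite{DKM}: under Gap-ETH, a running time whose exponent is
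independent of $d$ forces a factor $\Omega(\sqrt d)$, even for linear
objectives.

\subsection{Results Overview}
Throughout, $f$ is monotone, $d$ is fixed and $n$ grows. We count queries
only. Our algorithms do far more than linear work on the costs, and the
constants in their query bounds are exponential in $d$.

\paragraph{Linear number of queries.}
Section~\ref{sec:lower} proves our main result.

\begin{theorem}\label{thm:lower}
For every $d\geq4$ and $\varepsilon>0$ there is $\delta>0$ such that no
randomized algorithm with $O(n(\log n)^\delta)$ queries has factor
$\lfloor d/2\rfloor-\varepsilon$ under $d$ knapsack constraints with
arbitrary costs.
\end{theorem}

In the hard instances every feasible set has at most
$\lfloor d/2\rfloor$ elements. On such instances, $O(n\log\log n)$
queries therefore guarantee nothing better than the best singleton. It
also follows that the factor $2+\varepsilon$ of~\cite{Li} for finite cost
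sets cannot be extended to arbitrary costs when $d\geq6$.
Section~\ref{sec:linear} shows that $1/2$ is the exact coefficient in
this regime.

\begin{theorem}\label{thm:linear}
For every $\varepsilon>0$ there is a randomized algorithm for $d$
knapsack constraints with $O_{d,\varepsilon}(n)$ queries and factor
$(1/2+\varepsilon)d+O_\varepsilon(\sqrt d)$.
\end{theorem}

\paragraph{Nearly linear number of queries.}
Section~\ref{sec:polylog} shows that a polylogarithmic number of queries
per element gets past the barrier of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:polylog}
For every $\varepsilon\in(0,1)$ there is a deterministic algorithm for
$d$ knapsack constraints with
$O_{d,\varepsilon}(n(\log n)^{O(1/\varepsilon)})$ queries and factor
$(1/3+\varepsilon)d+O_\varepsilon(\sqrt d)$.
\end{theorem}

Hence there is an absolute constant $C$ such that, for every large $d$,
the factor $0.35d$ is achievable with $O(n\log^Cn)$ queries, while
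$O(n\log\log n)$ queries cannot achieve $0.49d$. The tools of
Section~\ref{sec:lower} also limit further progress.

\begin{theorem}\label{thm:quarter}
For every $d\geq4$ and $\varepsilon>0$ there is $\delta>0$ such that no
randomized algorithm with $O(n^{1+\delta})$ queries has factor
$\lfloor d/2\rfloor/2-\varepsilon$ under $d$ knapsack constraints with
arbitrary costs.
\end{theorem}

So the best coefficient for nearly linear query complexity lies between
$1/4$ and $1/3$. We do not determine it. Both lower bounds use rational
costs with polynomially many bits, and say nothing about costs with
$O(\log n)$ bits. They apply to the problem of~\cite{Li} for every $p$,
since the $p$-system may be trivial. Our algorithms treat knapsack
constraints alone.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Reference}&\textbf{Factor}&\textbf{Queries for fixed $d,\varepsilon$}\\
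\hline\hline
\cite{KST}&$e/(e-1)+\varepsilon$&$n^{\mathrm{poly}(d/\varepsilon)}$\\
\cite{BV}&$2d+O(1)$&$n(\log n)^{O(1)}$\\
\cite{Li,LFKK}&$7d/4+O(1)$&$n(\log n)^{O(1)}$\\
\hline
Theorem~\ref{thm:lower}&at least $\lfloor d/2\rfloor$&$n(\log n)^{o(1)}$\\
Theorem~\ref{thm:linear}&$(1/2+\varepsilon)d+O_\varepsilon(\sqrt d)$&$O(n)$, randomized\\
\hline
Theorem~\ref{thm:polylog}&$(1/3+\varepsilon)d+O_\varepsilon(\sqrt d)$&$n(\log n)^{O(1/\varepsilon)}$\\
Theorem~\ref{thm:quarter}&at least $\lfloor d/2\rfloor/2$&$n^{1+o(1)}$\\
\hline
\end{tabular}
\caption{Monotone objectives under $d$ knapsack constraints with arbitrary costs.}
\end{table}

\paragraph{Earlier ideas that we use.}
Two levels of our hard instance form an incidence graph of points and
axis-parallel rectangles. Such graphs can have superlinearly many edges
and no $4$-cycle, as in Chazelle's range searching lower
bound~\cite{Chazelle}. See~\cite{Tomon} for graphs of large girth defined
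by few inequalities. Testing equality by two opposite knapsack
constraints is standard~\cite{DKM}. Our objective function rests on a
theorem of Deza and Maehara~\cite{DM}, and its locally Euclidean nature
is in the spirit of~\cite{CMM}. Our groups are a partially commutative
form of the Magnus embedding~\cite{Magnus}. On the algorithmic side, the
separation of large elements and the guessing of their values
follow~\cite{Li}, prices that grow with the load follow Azar and
Gamzu~\cite{AG}, and a structural simplification at scale $\sqrt d$
appears in~\cite{DKM}. The averaging step of Lemma~\ref{lem:tree} is
known from domination in digraphs~\cite{HLNT}, and
Proposition~\ref{prop:two} uses the range tree
decomposition~\cite{Bentley}.

\section{A Lower Bound of $\lfloor d/2\rfloor$ for $n(\log n)^{o(1)}$ Queries}
\label{sec:lower}
Let $k=\lfloor d/2\rfloor\geq2$ and fix $\varepsilon\in(0,1)$. We use $2k$
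constraints. If $d$ is odd, the last one has zero costs.

\paragraph{Overview of the construction.}
The ground set is a partial order with $k$ levels, and the feasible sets
are its chains. The Hasse diagram has large girth and
$n(\log n)^{\Omega(1)}$ edges. The objective treats nearby vertices as
almost identical, so every chain is worth about $1$. We then delete the
edges of one random maximal chain. Its elements become far apart and its
value rises to $k$. A query inspects only a constant number of edges, so
the deletion is hard to find. The main difficulty is to describe the
partial order with only two constraints per level.

\subsection{From graphs to submodular functions}
We use the following theorem of Deza and Maehara~\cite{DM}: for every $K$
there is $\gamma\in(0,1]$ such that, for every metric $\rho$ on at most
$K$ points, $\rho^\gamma$ embeds isometrically in a Euclidean space.

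\begin{lemma}\label{lem:function}
There are integers $K,R$, depending only on $k$ and $\varepsilon$, and a
rule that assigns to each graph $\Gamma$ on $E$ a monotone submodular
function $f^\Gamma:2^E\to[0,k]$ with the following properties.
\begin{enumerate}
\item[(i)] If $|S|\geq K$, then $f^\Gamma(S)=k$. Otherwise $f^\Gamma(S)$
is determined by the numbers $\min\{\mathrm{dist}_\Gamma(e,e'),R\}$ for
$e,e'\in S$.
\item[(ii)] If $|S|\leq k$ and all distances in $S$ are at most $k$, then
$f^\Gamma(S)\leq1+\varepsilon$. If $|S|\leq2$, then
$f^\Gamma(S)\leq2+\varepsilon$.
\item[(iii)] If $S$ consists of $k$ vertices at pairwise distance at
least $R$, then $f^\Gamma(S)=k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=\varepsilon/(2k)$ and $K=\lceil k/\eta\rceil$, and let $\gamma$
be as above. Choose $R>k$ with
$(1+2(k/R)^\gamma)^K\leq1+\varepsilon/2$. Consider the metric
$\rho=\min\{\mathrm{dist}_\Gamma,R\}/R$. For $|S|\leq K$, embed
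$(S,\rho^\gamma)$ in $\mathbb R^K$ and place a ball of radius $1/2$ at
each point. Let $v(S)$ be the volume of their union divided by the volume
of one ball. Any two embeddings are congruent, so $v(S)$ is well defined.
Set
\[
f^\Gamma(S)=\min\{v(S)+\eta|S|,\,k\}\quad\text{if }|S|\leq K,
\qquad f^\Gamma(S)=k\quad\text{if }|S|>K.
\]
Property (i) follows from $\eta K\geq k$.

On the subsets of a fixed set of at most $K$ vertices, $v$ can be
computed from one embedding and is a coverage function. There $f^\Gamma$
is a truncated monotone submodular function, and so is itself monotone
submodular. Global monotonicity follows. For submodularity we need
\[
f^\Gamma(S+e)+f^\Gamma(S+e')\geq f^\Gamma(S)+f^\Gamma(S+e+e')
\]
for distinct $e,e'\notin S$. We have just shown this when $|S|+2\leq K$.
Otherwise both terms on the left equal $k$.

In the first case of (ii), all balls lie in one ball of radius
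$1/2+(k/R)^\gamma$, so $v(S)\leq1+\varepsilon/2$. In the second case
$v(S)\leq2$. In (iii) the balls have disjoint interiors, so $v(S)=k$.
\end{proof}

\begin{lemma}\label{lem:hide}
Fix knapsack constraints on $E$, a graph $\Gamma$ on $E$, and a random
feasible set $X$ of size $k$. Suppose that
\begin{enumerate}
\item[(a)] after deleting the edges with both ends in $X$, the vertices
of $X$ have pairwise distance at least $R$;
\item[(b)] each edge has both ends in $X$ with probability at most $\xi$;
\item[(c)] $f^\Gamma(S)\leq\beta$ for every feasible $S$.
\end{enumerate}
Then for every randomized algorithm with at most $Q$ queries there is a
monotone submodular objective with optimum $k$ on which its expected
value is at most $\beta+kK^2R(Q+1)\xi$.
\end{lemma}
\begin{proof}
Let $\Gamma_X$ be the graph in (a). The optimum of $f^{\Gamma_X}$ is $k$
by Lemma~\ref{lem:function}(iii). Fix a set $S$ with $|S|<K$. For each
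pair in $S$ at distance less than $R$, fix a shortest path in $\Gamma$.
These paths have at most $K^2R$ edges in total. If none is deleted, then
$f^{\Gamma_X}(S)=f^\Gamma(S)$ by (i). For $|S|\geq K$ the two values
always agree.

Now fix the coins of the algorithm and run it on $f^\Gamma$. Its queries
and its output are at most $Q+1$ sets that do not depend on $X$. With
probability at least $1-K^2R(Q+1)\xi$, the two functions agree on all of
them. The run on $f^{\Gamma_X}$ is then identical, and its output is
worth at most $\beta$. In the remaining case the output is worth at most
$k$. Average over the coins, and choose the worst $X$.
\end{proof}

\subsection{An encoding lemma and a family of groups}
\begin{lemma}\label{lem:encode}
Let $E$ be partitioned into $E_1,\ldots,E_k$. Let $\mathcal C$ be a family
of sets that covers $E$, each having exactly one element in every $E_j$.
Let $a:E\to\mathbb Z^2$. For $e\notin E_j$, let $b_j(e)$ be the
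coordinatewise minimum of $a(e')$ over all $e'\in E_j$ that share a
member of $\mathcal C$ with $e$. Then there are $2k$ knapsack constraints
under which every member of $\mathcal C$ is feasible, and every feasible
set $S$ satisfies
\[
|S\cap E_j|\leq1,\qquad
b_j(e)\leq a(e')\quad\text{for all }j,\ e\in S\setminus E_j,\ e'\in S\cap E_j.
\]
\end{lemma}
\begin{proof}
Choose an integer $z$ larger than all coordinates of all $a(e)$. For
$j\in[k]$ and $t\in\{1,2\}$, let
\[
c_{j,t}(e)=
\begin{cases}
1-k^{2(a(e)_t-z)}&e\in E_j,\\
k^{2(b_j(e)_t-z)-1}&e\notin E_j.
\end{cases}
\]
Elements of $E_j$ cost at least $3/4$, so two of them do not fit. A pair
$e\notin E_j$, $e'\in E_j$ fits in this constraint exactly when
$2b_j(e)_t-1\leq2a(e')_t$, that is, when $b_j(e)_t\leq a(e')_t$. In a
member of $\mathcal C$ containing $e'\in E_j$, each of the other $k-1$
elements costs at most $(1-c_{j,t}(e'))/k$.
\end{proof}

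Let $\Lambda$ be a finite alphabet in which some pairs of distinct
letters are declared to \emph{commute}. A word is \emph{reduced} if,
between any two occurrences of the same letter, there is a different
letter that does not commute with it.

\begin{lemma}\label{lem:group}
For every prime $q$ and integer $N\geq1$ there is a group $G$ of order at
most $q^{(|\Lambda|+1)^N}$, generated by subgroups $H_x$
$(x\in\Lambda)$ of order $q$, with the following properties. Write $G_W$
for the subgroup generated by the $H_x$ with $x\in W$.
\begin{enumerate}
\item[(i)] If $x,y$ commute, then $H_x,H_y$ commute elementwise.
\item[(ii)] For each $W$ there is a homomorphism $G\to G_W$ that fixes
$G_W$ pointwise and maps $H_x$ to $1$ for $x\notin W$. Moreover
$G_W\cap G_{W'}=G_{W\cap W'}$.
\item[(iii)] If $x_1\cdots x_m$ is reduced, $1\leq m\leq N$, and
$h_r\in H_{x_r}\setminus\{1\}$ for all $r$, then $h_1\cdots h_m\neq1$.
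\end{enumerate}
\end{lemma}
\begin{proof}
Identify words that differ by swaps of adjacent commuting letters. Such
swaps preserve being reduced. Take the $\mathbb F_q$-algebra with these
classes as a basis and concatenation as product. The words that are not
reduced or are longer than $N$ span a two-sided ideal. The quotient has
dimension at most $(|\Lambda|+1)^N$. In it $x^2=0$, so
$H_x=\{1+cx:c\in\mathbb F_q\}$ is a group of units of order $q$. Let $G$
be generated by these groups.

Property (i) is immediate. Setting all letters outside $W$ to zero is an
algebra homomorphism and gives the map in (ii). This map fixes
$G_W\cap G_{W'}$ and sends $G_{W'}$ into $G_{W\cap W'}$, which proves the
intersection formula. In (iii), the degree-$m$ part of the product is a
nonzero multiple of the basis element $x_1\cdots x_m$.
\end{proof}

\subsection{The hard instance}
Let $q$ be a large prime. A \emph{type} is a sequence over $[q]$ of length
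at most $k-1$. Order types lexicographically, with a prefix before its
extensions. Let $\Lambda$ be the set of nonempty types, where two commute
if one is a prefix of the other. Apply Lemma~\ref{lem:group} with
$N=R+k$.

For a type $\sigma$, let $P(\sigma)$ be the set of its nonempty prefixes,
including $\sigma$ if it is nonempty, and write
$G_\sigma=G_{P(\sigma)}$. By (i) and (ii), $G_\sigma$ is the direct
product of the $H_x$ with $x\in P(\sigma)$, and has order
$q^{|\sigma|}$. Level $j\in[k]$ of the ground set is
\[
E_j=\{(\sigma,gG_\sigma):|\sigma|=j-1,\ g\in G\}.
\]
Every level has $|G|$ elements, so $n=k|G|$. Say that $(\sigma,C)$ lies
\emph{below} $(\sigma',C')$ if $\sigma$ is a prefix of $\sigma'$ and
$C\subseteq C'$. The graph $\Gamma$ joins comparable elements of
consecutive levels. A vertex $(\sigma,gG_\sigma)$ has exactly one upper
neighbor of each type that extends $\sigma$ by one symbol. If $\sigma$ is
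nonempty and $\sigma^-$ is obtained by removing its last symbol, its
lower neighbors are $(\sigma^-,ghG_{\sigma^-})$ for $h\in H_\sigma$.

\begin{proposition}\label{prop:girth}
$\Gamma$ has no cycle of length at most $N$.
\end{proposition}
\begin{proof}
Traverse such a cycle from a vertex of lowest level, of type $\sigma_0$.
All types on the cycle extend $\sigma_0$. Carry along a representative of
the current coset. An upward step keeps it. A downward step from type
$\sigma$ multiplies it on the right by some $h\in H_\sigma$. The product
of these factors lies in $G_{\sigma_0}$, since the walk is closed. It
uses only letters that properly extend $\sigma_0$, so it equals $1$ by
Lemma~\ref{lem:group}(ii).

Discard the factors equal to $1$. A cycle never reverses its last step,
so a downward step that directly follows an upward step has a factor
different from $1$. In particular, some factor remains.

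We claim that the remaining letters form a reduced word. Consider two
downward steps from the same type $\sigma$. After the first one, the walk
descends through prefixes of $\sigma$ and then turns upward. It cannot
return to the type it has just left, since the upper neighbor of that
type is unique. It therefore moves to a type that is neither a prefix nor
an extension of $\sigma$. This stays true while it ascends. The next
downward step thus contributes a nontrivial factor whose letter does not
commute with $\sigma$, before $\sigma$ is visited again. This proves the
claim, which contradicts Lemma~\ref{lem:group}(iii).
\end{proof}

\begin{proposition}\label{prop:chains}
There are $2k$ knapsack constraints on $E$ whose feasible sets are
exactly the chains.
\end{proposition}
\begin{proof}
For a type $\sigma$, define
\[
\Lt(\sigma)=\{x\in\Lambda:x\leq\sigma\},\qquad
\Rt(\sigma)=P(\sigma)\cup\{x\in\Lambda:x\geq\sigma\}.
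\]
Their intersection is $P(\sigma)$. If $\sigma\leq\sigma'$, then
$\Lt(\sigma)\subseteq\Lt(\sigma')$ and
$\Rt(\sigma)\supseteq\Rt(\sigma')$. The latter holds because a prefix of
$\sigma'$ that precedes $\sigma$ is also a prefix of $\sigma$.

\paragraph{Regions and positions.}
The \emph{region} of $e=(\sigma,gG_\sigma)$ is
$(\sigma,gG_{\Rt(\sigma)})$. Within one level, say that a region
$(\sigma,C)$ \emph{encloses} $(\sigma',C')$ if $\sigma\leq\sigma'$ and
$C\supseteq C'$. The regions that enclose a given one are linearly
ordered, so enclosure is the ancestor relation of a forest. Entry and
exit times of a depth-first search give each region an integer interval,
and enclosure is equivalent to containment of intervals. Let
$[l(e),r(e)]$ be the interval of the region of $e$.

For each type $\sigma$, the left cosets of the groups
$G_{\Lt(\sigma')}$ with $\sigma'\geq\sigma$ define nested partitions of
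the elements of type $\sigma$. Give these elements distinct
\emph{positions} $m(e)\in\{0,\ldots,n-1\}$ so that every class of every
such partition is consecutive. Apply Lemma~\ref{lem:encode} to the family
of maximal chains and
\[
a(e)=\bigl(n\,r(e)+m(e),\ -n\,l(e)-m(e)\bigr).
\]
All chains are feasible. For the converse, let
$e=(\sigma,gG_\sigma)\in E_i$ and $e'=(\sigma',g'G_{\sigma'})\in E_j$,
with $i<j$, belong to a feasible set. Let $\hat\sigma$ be the prefix of
$\sigma'$ of length $i-1$. We show that $e$ lies below $e'$.

\paragraph{The constraints of level $j$.}
The elements of $E_j$ above $e$ are $(\tau,gG_\tau)$, where $\tau$ extends
$\sigma$. Let $\tau^*$ be the last of these types. All their regions
enclose $(\tau^*,gG_{\Rt(\tau^*)})$. Since $b_j(e)\leq a(e')$ and
positions are smaller than $n$, one of their intervals has right end at
most $r(e')$, and one has left end at least $l(e')$. So the region of
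$e'$ also encloses $(\tau^*,gG_{\Rt(\tau^*)})$. This gives
\begin{equation}\label{eq:right}
\hat\sigma\leq\sigma\qquad\text{and}\qquad g\in g'G_{\Rt(\sigma')}.
\end{equation}

\paragraph{The constraints of level $i$.}
The elements of $E_i$ below $e'$ are $(\hat\sigma,g'hG_{\hat\sigma})$ with
$h\in G_{\sigma'}$. They all have the same region, because
$P(\sigma')\subseteq\Rt(\hat\sigma)$. Since $b_i(e')\leq a(e)$, the region
of $e$ encloses it, and so $\sigma\leq\hat\sigma$. By~\eqref{eq:right} we
get $\sigma=\hat\sigma$, and the two regions are equal.

The inequality $b_i(e')\leq a(e)$ now compares positions only. It says
that $m(e)$ lies between the smallest and the largest position of an
element of $E_i$ below $e'$. These elements are all contained in
$g'G_{\Lt(\sigma')}$, and hence so is $e$. By~\eqref{eq:right} and
Lemma~\ref{lem:group}(ii),
\[
g\in g'\bigl(G_{\Lt(\sigma')}\cap G_{\Rt(\sigma')}\bigr)=g'G_{\sigma'}.
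\]
As $\sigma$ is a prefix of $\sigma'$, the element $e$ lies below $e'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose $g\in G$ and a type $\tau$ of length $k-1$ independently and
uniformly. Let $X$ consist of the elements $(\sigma,gG_\sigma)$ over all
$k$ prefixes $\sigma$ of $\tau$. We check the hypotheses of
Lemma~\ref{lem:hide}.

The edges inside $X$ form a path of length $k-1$. A path of length less
than $R$ that joins two vertices of $X$ and avoids these edges would give
a cycle shorter than $R+k$. So (a) follows from
Proposition~\ref{prop:girth}. The edge of $X$ between two consecutive
levels is uniform among the $q|G|$ such edges, so (b) holds with
$\xi=k/(qn)$. By Proposition~\ref{prop:chains}, a feasible set has at most
$k$ elements at pairwise distance less than $k$. So (c) holds with
$\beta=1+\varepsilon$.

Since $|\Lambda|+1\leq q^k$, we have $\log n=O(q^{kN+1})$. Put
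$\delta=1/(kN+2)$. If $Q=O(n(\log n)^\delta)$, then $(Q+1)\xi\to0$ as
$q\to\infty$. For large $q$, some instance therefore has optimum $k$ while
the algorithm has expected value at most $1+2\varepsilon$. Rescaling
$\varepsilon$ proves the theorem.\qed

\section{A Matching Algorithm with a Linear Number of Queries}
\label{sec:linear}
We may assume that $f(\varnothing)=0$, that all singletons are feasible,
and that $M=\max_ef(e)>0$. Let $\kappa=1/\varepsilon\geq2$ be an integer.
To \emph{test} a feasible set is to query it and keep it as a candidate.
Both of our algorithms test all singletons and return the best tested
set. Its value is denoted by $A$, so $M\leq A$.

As in~\cite{Li}, an element is \emph{large} in dimension $t$ if
$c_t(e)>1/2$, and \emph{small} if it is large in no dimension. Let $O_m$
consist of the elements of $\OPT$ that are large in exactly $m$
dimensions. Then $\sum_m m|O_m|\leq d$. Order $\OPT$ arbitrarily, and let
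the \emph{weight} $w(o)$ be the marginal value of $o$ with respect to its
predecessors. Weights lie in $[0,M]$ and sum to $f(\OPT)$. For
$Z\subseteq\OPT$ and any set $T$, submodularity and monotonicity give
\begin{equation}\label{eq:weight}
w(Z)\leq f(Z)\leq f(T)+\sum_{o\in Z}f_T(o).
\end{equation}

\paragraph{Overview of the algorithm.}
The small elements contribute only $O(\sqrt d)A$. An element of $O_m$ with
$m\geq2$ contributes at most $A/2$ per dimension in which it is large. It
remains to show that almost all elements of $O_1$ have weight at most
about $A/2$. We test each element with constantly many partners. These
are chosen so that, for one set $T$ of constant size, many optimal
elements have almost as little marginal value with respect to $T$ as with
respect to their partners.

\subsection{Small elements and frames}
\begin{proposition}\label{prop:small}
A deterministic procedure with $O(n)$ queries ensures
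$w(O_0)\leq26\sqrt d\,A$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

For large elements we reduce feasibility to a condition on pairs. The
integer $s$ below will depend only on $\varepsilon$.

\begin{definition}[Frame]
For $m\in\{1,2\}$, an \emph{$m$-frame} consists of a threshold
$\lambda\in\{0,\varepsilon M,2\varepsilon M,\ldots,M\}$, a partition
$L_1,\ldots,L_s$ of $[d]$, and sets $D_j\subseteq L_j$ of size $m$. Its
$j$-th \emph{part} $V_j$ consists of the elements $e$ with
$f(e)\geq\lambda$ that are large exactly in $D_j$ and have
$c_t(e)\leq1/(2s)$ for all $t\notin L_j$. Elements $e\in V_i$ and
$e'\in V_j$ with $i\neq j$ are \emph{compatible} if
\[
s\,c_t(e)\leq1-c_t(e')\quad(t\in D_j),\qquad
s\,c_t(e')\leq1-c_t(e)\quad(t\in D_i).
\]
A \emph{selection} is a set of pairwise compatible elements, one from each
part. It is \emph{good} if its elements belong to $\OPT$ and have weight
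at least $\lambda$.
\end{definition}

There are at most $(\kappa+1)(2s)^d$ frames. Every set of pairwise
compatible elements is feasible. Indeed, if it contains an element that
is large in $t$, each other element uses at most a $1/s$ fraction of the
remaining budget. Otherwise its cost in $t$ is at most $1/2+s/(2s)=1$.

\begin{lemma}\label{lem:frame}
Let $m\in\{1,2\}$ and $h=\lceil\sqrt{5s^3d}\,\rceil$. Either
$w(O_m)\leq hM$, or some $m$-frame has a good selection and its threshold
satisfies $w(O_m)\leq hM+|O_m|(\lambda+\varepsilon M)$.
\end{lemma}
\begin{proof}
Assume $|O_m|\geq h$, so that $h\leq d$. Let $\lambda$ be the largest
allowed threshold such that at least $h$ elements of $O_m$ have weight at
least $\lambda$. The inequality follows from this choice.

Form a conflict graph on $h$ such elements. For each dimension $t$, join
any two elements of cost above $1/(2s)$. If one element $o$ is large in
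$t$, also join it to every other element of cost above $(1-c_t(o))/s$.
Since $\OPT$ is feasible, this adds at most
$\binom{2s-1}{2}+s\leq2s^2$ edges per dimension. By Tur\'an's theorem
there is an independent set of size at least $h^2/(4s^2d+h)\geq s$.

Let $o_1,\ldots,o_s$ be independent. Put $t$ in $L_j$ if
$c_t(o_j)>1/(2s)$, which holds for at most one $j$, and assign the other
dimensions arbitrarily. Let $D_j$ be the set of dimensions in which $o_j$
is large. Then $o_1,\ldots,o_s$ is a good selection.
\end{proof}

\subsection{Search trees of selections}
Fix a $1$-frame and write $D_j=\{t_j\}$. For $e\in V_j$, let
$u(e)=1-c_{t_j}(e)$. For a selection $X$, let $x_j$ be its element in
$V_j$ and let $X_j=u(x_j)$. Write $X\prec Y$ if $X_j<Y_j$ for all $j$. Two
selections, possibly equal, are \emph{incomparable} if neither precedes
the other. Say that $Y$ \emph{serves} $X$ if
\[
Y_j\leq X_j\ \text{for at least half of the indices }j,
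\qquad Y_i\geq X_i\ \text{for some index }i.
\]
We use two facts.
\begin{enumerate}
\item[(F1)] Two selections are incomparable if and only if one serves the
other. For the forward direction, take as server one that is no larger in
at least half of the coordinates.
\item[(F2)] If $i\neq j$, $Y_i\geq X_i$ and $Y_j\leq X_j$, then $y_i$ and
$x_j$ are compatible. This is because
$s\,c_{t_j}(y_i)\leq Y_j\leq X_j$ and $s\,c_{t_i}(x_j)\leq X_i\leq Y_i$.
\end{enumerate}

A \emph{search tree} is a binary tree of selections in which, under
$\prec$, each node follows its left descendants and precedes its right
descendants. Its nodes have distinct elements in each part, so there are
at most $n$ of them. The search for $X$ moves left at $Y$ if $X\prec Y$,
moves right if $Y\prec X$, and otherwise stops. The tree \emph{catches}
$X$ if the search stops at a node that serves $X$.

\begin{lemma}\label{lem:tree}
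There is a distribution on search trees that catches each selection with
probability at least $1/2$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to catch half of the mass of any
measure $\mu$ on selections. Averaged over $Y$ according to $\mu$, the
mass served by $Y$ equals the mass that serves $Y$. Choose $Y$ in the
support for which the former is at least the latter. By (F1), $Y$ serves
at least half of the mass incomparable with it. Make $Y$ the root, and
recurse on the restrictions of $\mu$ to $\{X\prec Y\}$ and $\{Y\prec X\}$.
\end{proof}

Finding this distribution needs no queries beyond the singletons.

The \emph{trace} of a node $Y$ lists the ancestors at which the path from
the root to $Y$ turns right, followed by $Y$. An element $e\in V_j$ also
has a trace. Walk from the root until leaving the tree, going right at
$Y$ if $Y_j\leq u(e)$ and left otherwise, and list the nodes at which the
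walk goes right. Traces increase under $\prec$, and every nonempty prefix
of a trace is the trace of its last node.

For $i\neq j$, a node $Y$ in the trace of $e$ is \emph{$i$-valid for $e$}
if $s\,c_{t_i}(e)\leq Y_i$. Then $y_i$ and $e$ are compatible, since also
$s\,c_{t_j}(y_i)\leq Y_j\leq u(e)$. The $i$-valid nodes form a suffix of
the trace. This suffix may be long, so we test only a few of its nodes.

For $a\in[\kappa+1]$ put $r_a=\kappa^{\kappa+1-a}$. For $a\in[\kappa]$, the
\emph{$(i,a)$-scan} cuts a trace into consecutive \emph{blocks}. Each
block starts with an empty \emph{kept set} $B$. At node $Y$, we add $y_i$
to $B$ if $f_B(y_i)\geq a\varepsilon M$. When $|B|=r_a$, the block is
\emph{closed} and a new one begins. Thus a closed block has
\begin{equation}\label{eq:closed}
f(B)\geq r_a\,a\varepsilon M,
\end{equation}
and in any block every scanned element has marginal value at most
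$a\varepsilon M$ with respect to the kept set.

\begin{algorithm}[h]
\small
\caption{Pair tests for a $1$-frame}\label{alg:pairs}
Draw a search tree from the distribution of Lemma~\ref{lem:tree}\;
Compute the $(i,a)$-scan of the trace of every node, for all $i\in[s]$ and $a\in[\kappa]$\;
\For{all $i\neq j$ and all $e\in V_j$ that have an $i$-valid node}{
Test $\{e,y_i\}$ for the first node $Y$ that is $i$-valid for $e$\;
\For{$a\in[\kappa]$}{
In the $(i,a)$-scan of the trace of $e$, find the first closed block whose nodes are all $i$-valid for $e$\;
If it exists, test $\{e,y\}$ for every $y$ in its kept set\;
}}
\end{algorithm}

The scan of the trace of a node extends the scan of the preceding node in
that trace by one step. Line 2 therefore uses $O(s\kappa)$ queries per
node. Each element takes part in at most $s(1+\sum_ar_a)$ tests in the
role of $e$. So Algorithm~\ref{alg:pairs} makes $O_\varepsilon(n)$ queries.

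\begin{proposition}\label{prop:linear}
Let $s=8\kappa^{\kappa+1}+2$. If the tree in Algorithm~\ref{alg:pairs}
catches a good selection, then $\lambda\leq(1+5\varepsilon)A/2$.
\end{proposition}
\begin{proof}
Let the good selection $X$ be caught at $Y$. Choose $i$ with
$Y_i\geq X_i$, and put $J=\{j\neq i:Y_j\leq X_j\}$. Then
$|J|\geq s/2-1=4\kappa^{\kappa+1}$. For $j\in J$, the walk of $x_j$
follows the search for $X$ and then goes right at $Y$. So the trace of $Y$
is a prefix of the trace of $x_j$, and $Y$ is $i$-valid for $x_j$.

For $a\in[\kappa]$, consider the $(i,a)$-scan of the trace of $Y$. Let
$T_a$ be the union of the kept sets of its last closed block, if any, and
its open block. Put $T_{\kappa+1}=\varnothing$ and $T^*=\bigcup_aT_a$. Then
$|T_a|\leq2r_a$ and $|T^*|\leq4\kappa^\kappa$. We claim that
\begin{equation}\label{eq:claim}
f_{T^*}(x_j)\leq A-\lambda+4\varepsilon M\qquad(j\in J).
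\end{equation}

Fix $o=x_j$. Let $I$ be the nonempty suffix of the trace of $Y$ consisting
of the nodes that are $i$-valid for $o$. Let $a\in[\kappa]$ be largest such
that $I$ contains an entire closed block of the $(i,a)$-scan, and let
$a=0$ if there is no such index. Put $T=T_{a+1}$. If $a<\kappa$, then $I$
lies within the last closed block and the open block of the
$(i,a+1)$-scan. Hence
\begin{equation}\label{eq:dominated}
f_T(y)\leq(a+1)\varepsilon M
\qquad\text{for the $i$-th element $y$ of every node in $I$.}
\end{equation}
For $a=\kappa$ this holds trivially. Also, whenever $\{o,y\}$ is tested
with $y\in V_i$, we have $f_{\{y\}}(o)\leq A-\lambda$.

\subparagraph*{Case 1: $a=0$.}
Let $y$ be the partner of $o$ in line 4. It comes from the first node of
$I$, so $f_T(o)\leq f_T(y)+f_{\{y\}}(o)\leq\varepsilon M+A-\lambda$.

\subparagraph*{Case 2: $a\geq1$.}
The block found for $o$ and $a$ in line 6 lies in $I$. Let $B$ be its kept
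set. For every $y\in B$, inequality~\eqref{eq:dominated} gives
\[
f_{T+o}(y)=f_T(y)+f_{T+y}(o)-f_T(o)
\leq(a+1)\varepsilon M+A-\lambda-f_T(o).
\]
Now $f(B)\leq f(T+o)+\sum_{y\in B}f_{T+o}(y)$. With~\eqref{eq:closed},
\[
r_a\,a\varepsilon M\leq(2r_{a+1}+1)M
+r_a\bigl[(a+1)\varepsilon M+A-\lambda-f_T(o)\bigr].
\]
Since $(2r_{a+1}+1)/r_a\leq3\varepsilon$, we obtain
$f_T(o)\leq A-\lambda+4\varepsilon M$.

\medskip
In both cases~\eqref{eq:claim} follows from $T\subseteq T^*$.
Apply~\eqref{eq:weight} to $\{x_j:j\in J\}$ and $T^*$:
\[
\lambda|J|\leq4\kappa^\kappa M+|J|(A-\lambda+4\varepsilon M).
\]
Dividing by $|J|$ gives $2\lambda\leq A+5\varepsilon M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
Run the procedure of Proposition~\ref{prop:small}, and run
Algorithm~\ref{alg:pairs} independently $d$ times on every $1$-frame. This
takes $O_{d,\varepsilon}(n)$ queries. The frame and selection of
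Lemma~\ref{lem:frame} do not depend on the coins. With probability at
least $1-2^{-d}$, that lemma and Proposition~\ref{prop:linear} therefore
give $w(O_1)\leq hA+(1/2+4\varepsilon)|O_1|A$. In that event,
\[
\frac{f(\OPT)}A\leq26\sqrt d+h+\Bigl(\frac12+4\varepsilon\Bigr)|O_1|
+\sum_{m\geq2}|O_m|
\leq\Bigl(\frac12+4\varepsilon\Bigr)d+O_\varepsilon(\sqrt d).
\]
Dividing by $1-2^{-d}$ changes this bound by $O_\varepsilon(1)$. Rescaling
$\varepsilon$ proves the theorem.\qed

\section{Beyond $d/2$ with a Nearly Linear Number of Queries}
\label{sec:polylog}
We keep the notation of Section~\ref{sec:linear}, but now set
$s=6\kappa+6$. The complementary lower bound, Theorem~\ref{thm:quarter},
is proved in Appendix~\ref{app:quarter}.

\paragraph{Overview of the algorithm.}
For the coefficient $1/3$, almost all weights in $O_2$ must be at most
about $2A/3$, and almost all weights in $O_1$ at most about $A/3$. The
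first requirement is the one that the instance of
Section~\ref{sec:lower} rules out for $n(\log n)^{o(1)}$ queries. We meet
it by covering the compatible pairs with complete bipartite graphs. For
the second, we test triples in place of pairs.

\subsection{Elements that are large in two dimensions}
\begin{proposition}\label{prop:two}
There is a deterministic procedure for a $2$-frame that makes
$O_\varepsilon(n\log^{4s}n)$ queries. If the frame has a good selection,
it ensures $\lambda\leq(2/3+\varepsilon)A$.
\end{proposition}
\begin{proof}
For $j\geq2$, compatibility of $e\in V_1$ and $e'\in V_j$ is a conjunction
of four inequalities of the form $\alpha(e)\leq\beta(e')$. For one such
inequality, sort $V_1\cup V_j$ by these values, with $V_1$ first in ties,
and halve the list recursively. Each split gives the product of the
$V_1$-elements in its left half and the $V_j$-elements in its right half.
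These products cover exactly the pairs that satisfy the inequality, and
each element occurs in $O(\log n)$ of them. Intersecting the four families
covers exactly the compatible pairs by products $P\times U$, with each
element in $O(\log^4n)$ products.

Perform two kinds of tests.
\begin{enumerate}
\item For each nonempty product $P\times U$, fix one $z\in P$ and test
$\{z,e'\}$ for all $e'\in U$.
\item For each $e\in V_1$, consider every choice of products
$P_j\times U_j$ with $e\in P_j$, one for each $j\geq2$. If some selection
contains $e$ and meets every $U_j$, test one such selection.
\end{enumerate}
The number of tests is as claimed.

Let $o_1,\ldots,o_s$ be good. Choose products
$P_j\times U_j\ni(o_1,o_j)$, with fixed elements $z_j$. The second kind of
test supplies a selection $T$ with $f(T)\leq A$ and elements
$e_j\in T\cap U_j$. Both $\{z_j,e_j\}$ and $\{z_j,o_j\}$ were tested, so
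\[
f_T(o_j)\leq f_{\{e_j\}}(z_j)+f_{\{z_j\}}(o_j)\leq2(A-\lambda).
\]
By~\eqref{eq:weight}, $(s-1)\lambda\leq A+2(s-1)(A-\lambda)$. Hence
$3\lambda\leq2A+A/(s-1)$.
\end{proof}

\subsection{Elements that are large in one dimension}
The next lemma applies to a $1$-frame in which some parts may have been
dropped and the others restricted to subsets. Selections, $\prec$ and
serving then refer to the remaining parts. Compatibility is unchanged, so
(F1) and (F2) still hold.

\begin{lemma}\label{lem:stars}
Suppose that $s'\geq1$ parts remain. Without further queries one can list
pairs $(y,U)$ of a remaining element and a set of remaining elements
compatible with it, such that each element lies in
$O_\varepsilon(\log^2n)$ of the sets $U$, and each selection has at least
$s'/2-1$ elements in one of them.
\end{lemma}
\begin{proof}
Put $\psi(N)=N/(10\log_2(2N))$. We claim that for every family of $N\geq1$
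selections there are disjoint sets $U_r$ of elements used by the family,
and selections $Y^r$, such that at least $\psi(N)$ members are contained
in some $U_r$ and served by the corresponding $Y^r$.

We use induction on $N$. If one member serves at least $\psi(N)$ members,
take a single set containing all elements used. This includes the case
$N=1$. Otherwise (F1) shows that there are fewer than $2N\psi(N)$ ordered
incomparable pairs. Sort the family by one coordinate. At least $N/2$
members have rank in $[N/4,3N/4+1]$, so one of them, $Y$, is incomparable
with fewer than $4\psi(N)$ members. The subfamilies $\{X\prec Y\}$ and
$\{Y\prec X\}$ use disjoint sets of elements, and each has at most $3N/4$
members. By induction they account for at least
\[
\frac{N-4\psi(N)}{10\log_2(3N/2)}\geq\psi(N)
\]
members, where we used $\log_2(4/3)>0.4$. This proves the claim.

Apply the claim repeatedly to the selections not yet accounted for. There
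are at most $n^s$ selections, so $O_\varepsilon(\log^2n)$ rounds suffice.
For each $(Y^r,U_r)$ and each $y\in Y^r$, list $y$ with the elements of
$U_r$ compatible with it. The last assertion follows from (F2).
\end{proof}

\begin{proposition}\label{prop:one}
There is a deterministic procedure for a $1$-frame that makes
$O_\varepsilon(n\log^4n)$ queries. If the frame has a good selection, it
ensures $\lambda\leq(1/3+\varepsilon)A$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:stars} to the frame. For each listed $(y,U)$, compute
\[
U'=\{e\in U:f_{\{y\}}(e)\geq\lambda-\varepsilon M\}.
\]
For each nonempty $J\subseteq[s]$, apply the lemma again to the parts
$V_j\cap U'$ with $j\in J$. For each resulting $(y',U'')$ and each
$e\in U''$, test $\{y,y',e\}$. These three elements are pairwise
compatible. Each element is used $O_\varepsilon(\log^4n)$ times in the
role of $e$.

A good selection has at least $3\kappa+2$ elements in some $U$. Let $Z$
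consist of those among them that are not in $U'$. By~\eqref{eq:weight},
$\lambda|Z|\leq M+|Z|(\lambda-\varepsilon M)$, so $|Z|\leq\kappa$. At least
$2\kappa+2$ elements remain, and they form a selection for some $J$. Hence
some $U''$ contains a set $Z'$ of at least $\kappa$ of them. Since
$f(\{y,y'\})\geq2\lambda-\varepsilon M$, inequality~\eqref{eq:weight}
gives
\[
\lambda|Z'|\leq2M+|Z'|(A-2\lambda+\varepsilon M).
\]
Thus $3\lambda\leq A+3\varepsilon M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:polylog}}
Run the procedure of Proposition~\ref{prop:small}, that of
Proposition~\ref{prop:two} on all $2$-frames, and that of
Proposition~\ref{prop:one} on all $1$-frames. By Lemma~\ref{lem:frame},
\begin{align*}
\frac{f(\OPT)}A
&\leq26\sqrt d+2h+\Bigl(\frac13+2\varepsilon\Bigr)|O_1|
+\Bigl(\frac23+2\varepsilon\Bigr)|O_2|+\sum_{m\geq3}|O_m|\\
&\leq\Bigl(\frac13+2\varepsilon\Bigr)d+O_\varepsilon(\sqrt d).
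\end{align*}
The number of queries is $O_{d,\varepsilon}(n\log^{4s}n)$ with
$s=O(1/\varepsilon)$. Rescaling $\varepsilon$ proves the theorem.\qed

\appendix
\section{Supplementary Materials of Section~\ref{sec:linear}}
\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}
Scan the small elements once, starting with $S=\varnothing$ and
$\theta=M$. Reject $e$ unless
\[
f_S(e)\geq\theta\sum_{t=1}^dc_t(e)\Bigl(\frac1{\sqrt d}+c_t(S)\Bigr).
\]
If $e$ is not rejected and $S+e$ is feasible, add $e$ to $S$. If $e$ is not
rejected and $S+e$ is infeasible, end the current phase: test $S$, set
$\theta=8f(S+e)$, and reset $S$ to $\varnothing$. Test the final $S$ as
well.

Let $\theta_r$ be the threshold of phase $r$, and let $S_r$ contain all
elements not rejected in that phase. Suppose the phase ends with
$\ell=c_t(S_r)>1$. Summing the acceptance inequalities and using
$c_t(e)\leq1/2$ gives
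\[
f(S_r)\geq\frac{\theta_r}2\Bigl(\ell^2-\sum_{e\in S_r}c_t(e)^2\Bigr)
\geq\frac{\theta_r}2\Bigl(\ell^2-\frac\ell2\Bigr)>\frac{\theta_r}4.
\]
So the values $f(S_r)$ of the completed phases at least double each time.
Each is at most $A+M\leq2A$, and the last phase has value at most $A$.
Therefore $\sum_rf(S_r)\leq5A$ and $\theta_r\leq16A$ for all $r$. The
acceptance inequalities also give
$\theta_r\sum_tc_t(S_r)\leq\sqrt d\,f(S_r)$.

Apply~\eqref{eq:weight} with $T=\bigcup_rS_r$. Every element of
$O_0\setminus T$ was rejected, and $c_t(O_0)\leq1$ for all $t$. Hence
\[
w(O_0)\leq5A+16\sqrt d\,A+\sum_r\theta_r\sum_tc_t(S_r)
\leq26\sqrt d\,A.
\]
This proves the proposition.\qed

\section{Supplementary Materials of Section~\ref{sec:polylog}}
\subsection{Proof of Theorem~\ref{thm:quarter}}\label{app:quarter}
Let $k,\varepsilon,R$ be as in Section~\ref{sec:lower}. Apply
Lemma~\ref{lem:group} with $\Lambda=[k]$, no commuting pairs, $N=R$ and a
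large prime $q$. Let $E_j$ be the set of left cosets of $H_j$, so that
$n=k|G|/q$. Two distinct elements of $E$ meet in at most one point. Join
them in $\Gamma$ if they meet. Let $\mathcal C$ consist of the sets
$X_g=\{gH_1,\ldots,gH_k\}$, and take $X=X_g$ for a uniform $g\in G$.

For $i\neq j$, let $W_{ji}$ be the cyclic interval $\{j,j+1,\ldots,i\}$ of
$[k]$. For fixed $j$ these intervals are nested. We can therefore number
$E_j$ by positions $m(e)$ so that the elements inside any left coset of
any $G_{W_{ji}}$ are consecutive. Apply Lemma~\ref{lem:encode} with
$a(e)=(m(e),-m(e))$. We check the hypotheses of Lemma~\ref{lem:hide}.

For (a), delete the edges inside $X_g$, and suppose that a shortest path
$e_0,\ldots,e_\ell$ between two of its elements has length $\ell<R$. Let
$p_r$ be the common point of $e_{r-1}$ and $e_r$. No $p_r$ equals $g$, and
$p_r\neq p_{r+1}$ because the path is shortest. The steps of the closed
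sequence $g,p_1,\ldots,p_\ell,g$ are thus nontrivial elements of the
subgroups belonging to $e_0,\ldots,e_\ell$. Consecutive subgroups differ,
which contradicts Lemma~\ref{lem:group}(iii).

An edge lies inside $X_g$ only if its ends meet at $g$. So (b) holds with
$\xi=1/|G|=k/(qn)$.

For (c), let $g_iH_i$ and $g_jH_j$ be two elements of a feasible set. All
elements of $E_j$ that meet $g_iH_i$ lie in $g_iG_{W_{ji}}$. The position
of $g_jH_j$ is between two of theirs, so $g_jH_j$ lies there too. By
symmetry and Lemma~\ref{lem:group}(ii),
\[
g_i^{-1}g_j\in G_{W_{ji}}\cap G_{W_{ij}}=G_{\{i,j\}}.
\]
Suppose the feasible set has a third element $g_lH_l$. Apply the
homomorphism onto $G_{\{i,j\}}$ to the identity
$(g_i^{-1}g_j)(g_j^{-1}g_l)(g_l^{-1}g_i)=1$. This gives
$g_i^{-1}g_jh_jh_i=1$ for some $h_i\in H_i$ and $h_j\in H_j$, so $g_iH_i$
meets $g_jH_j$. Every feasible set with at least three elements is
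therefore a clique of $\Gamma$. By Lemma~\ref{lem:function}(ii), (c) holds
with $\beta=2+\varepsilon$.

Finally $n\leq kq^{(k+1)^R}$. With $\delta=1/(2(k+1)^R)$ and
$Q=O(n^{1+\delta})$, we have $(Q+1)\xi\to0$ as $q\to\infty$. For large $q$,
some instance has optimum $k$ while the algorithm has expected value at
most $2+2\varepsilon$. Rescaling $\varepsilon$ proves the theorem.\qed

\end{document}
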